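\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\price}{\mathsf D}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\net}{\operatorname{net}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{{\bf Preference Optimization without Identification:}\\
The Price of an Unknown Link is an \emph{Iterated Logarithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

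\begin{document}
\maketitle

\begin{abstract}
When the link between rewards and preference probabilities is unknown, comparisons reveal only how reward differences are ordered. This need not determine the optimal divergence-constrained policy, and semiparametric preference optimization assumes that it does. We drop that assumption and determine what fraction of the optimal reward improvement can be secured for every reward and every strictly increasing link. For a fixed KL budget the answer is $(1+o(1))/\log\log(1/\pi_{\min})$, where $\pi_{\min}$ is the smallest reference probability. In contrast, DPO and other fixed-link methods can lose a factor of order $1/\pi_{\min}$, and learners that select one policy from a realizable class can lose nearly its square root. We give a formula that is sharp to first order uniformly over KL budgets, and a characterization up to constants for all smooth $f$-divergences. A single greedy pass through the response pairs attains these bounds. Its guarantee is stable under estimation error, which yields finite-sample bounds for general, possibly misspecified, policy classes with no identification or margin condition.
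\end{abstract}

\section{Introduction}

Preference-based alignment infers a reward from comparisons and then improves a reference policy within a divergence budget. The inference usually relies on a specified link, such as the logistic link of Direct Preference Optimization (DPO) \citep{rafailov}. \citet{kallus} proposed leaving the link unspecified. He showed that the problem then becomes a single-index model and developed three Semiparametric Preference Optimization (SPO) learners that converge to the optimal policy.

That convergence rests on an identification assumption: every index in the class that explains the data must induce the same policy. The rates need a quantitative version of it \citep[Assumptions 4 and 5]{kallus}. The assumption can fail in the simplest of problems. Suppose the better of two responses wins 70\% of the time on one prompt and 60\% of the time on another. More reward is at stake on the first prompt, but the ratio of the stakes can be any number above one, and the optimal division of the budget depends on that ratio. More data cannot resolve this, and enlarging the policy class only admits more explanations.

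This leaves open whether one can align a policy knowing only that the link is increasing. We answer this question. Since exact optimality is impossible, we ask for the smallest factor $D$ such that one can always secure a $1/D$ fraction of the improvement available to someone who knows the reward. We call this factor the \emph{price of an unknown link}.

Let $L$ bound the log-likelihood ratio of the optimal policy to the reference. One can always take $L=\log(1/\pi_{\min})$, which for a language model with token probabilities bounded below is at most proportional to the response length. For a fixed KL budget and large $L$, our results are as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Approach & Worst-case factor lost\\
\midrule
Assume a link (DPO, IPO) & $\Omega(e^{L})$\\
Select one policy from a realizable class (SPO) & $\Omega(e^{L/2}/L)$\\
Best rule using only rankings within each prompt & $\Theta(L)$\\
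Best possible rule & $(1+o(1))\log L$\\
\bottomrule
\end{tabular}
\end{center}

The price is therefore unbounded, but it grows very slowly. The last two rows also measure the value of noise in preferences. Even when its distribution is unknown, noise lets us compare stakes across prompts, and this reduces the loss exponentially.

\subsubsection*{Summary of contributions}
\begin{itemize}
\item \textbf{The price of an unknown link.} We determine the price to first order for all KL budgets (Theorem~\ref{thm:main}) and up to constants for all smooth $f$-divergences (Theorem~\ref{thm:f}).
\item \textbf{An optimal link-free rule.} We turn any ordering of response pairs into a policy. The guarantee requires the ordering to be accurate only up to a monotone transformation (Theorem~\ref{thm:stable}).
\item \textbf{Separations.} We prove the other three rows of the table (Theorem~\ref{thm:sep}).
\item \textbf{Learning without identification.} We give finite-sample guarantees for general policy classes (Theorem~\ref{thm:sample}). Against polynomially covered policies, the optimal factor with $n$ comparisons is $(1+o(1))\log\log n$ (Corollary~\ref{cor:loglog}). A variant achieves factor one when a margin condition holds (Proposition~\ref{prop:adapt}).
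\end{itemize}

\subsubsection*{Roadmap}
\emph{Section~\ref{sec:setup}} defines the price and states the main theorem. \emph{Section~\ref{sec:sweep}} develops the rule, and \emph{Section~\ref{sec:lower}} the lower bounds. \emph{Section~\ref{sec:sample}} treats finite samples. \emph{Section~\ref{sec:ext}} covers other divergences and a sampling-based implementation. \emph{Section~\ref{sec:related}} reviews earlier work, and \emph{Section~\ref{sec:conclusion}} closes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preference Alignment as a Partially Identified Problem}\label{sec:setup}

\subsection{The policy target}

Prompts $x\sim P_x$ and responses $y$ range over finite sets, such as strings of bounded length. The sizes of these sets do not enter our bounds. The prompt distribution and the reference policy $\piref$ are known, and all policies are supported within the support of $\piref$.

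A \emph{pair} is a triple $w=(x,y_0,y_1)$, and $\bar w=(x,y_1,y_0)$ is its reversal. Let
\[
\mu(x,y)=P_x(x)\piref(y\mid x),\qquad P(w)=\mu(x,y_0)\piref(y_1\mid x).
\]
Expectations and $L_2$ norms $\|\cdot\|$ are under $\mu$ for functions of $(x,y)$ and under $P$ for functions of $w$. We discard null points. For any $h(x,y)$, write $t_h(w)=h(x,y_1)-h(x,y_0)$. Logarithms are natural.

For a policy $\pi$ with likelihood ratio $u_\pi=\pi/\piref$, define its divergence and its \emph{gain} under a reward $r$ by
\[
\KL(\pi)=\E[u_\pi\log u_\pi],\qquad G_r(\pi)=\E[(u_\pi-1)r].
\]
The gain is the improvement in mean reward over $\piref$. A policy is \emph{feasible} if $\KL(\pi)\le\kappa$. Our benchmark is
\[
G_r^\star=\max_{\pi\in\Pi}G_r(\pi),\qquad \Pi=\{\pi\text{ feasible}:\ u_\pi\le e^L\}.
\]
The cap $e^L$ restricts only the benchmark. It is vacuous if $\piref\ge e^{-L}$ on its support. It also leaves the benchmark unchanged if $L$ is at least the index bound $M$ of \citet[Assumption 3]{kallus} and the class there is realizable.

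\subsection{What preference data reveal}

For a pair $w$, the label $z\in\{0,1\}$ indicates that $y_1$ is preferred, and
\[
\eta(w)=\mathbb P(z=1\mid w)=\Phi^\star(t^\star(w)),\qquad t^\star=t_{r^\star}.
\]
Here $r^\star$ is an unknown reward and $\Phi^\star$ is an unknown strictly increasing distribution function. We call $(P_x,\piref,r^\star,\Phi^\star)$ an \emph{instance}.

The \emph{preference margin} $s^\star(w)=\{\eta(w)-\eta(\bar w)\}/2$ is an odd, strictly increasing function of $t^\star(w)$. Hence
\begin{equation}\label{eq:mono}
t^\star=m(s^\star)\quad\text{for some }m\in\mathcal M=\{m:\R\to\R\text{ nondecreasing},\ m(0)=0\}.
\end{equation}
The data reveal nothing more about the reward. Any $r$ whose differences are ordered like those of $r^\star$ produces the same $\eta$ under some link.

\subsection{The price of an unknown link}

\begin{definition}[Price]
A \emph{rule} maps $(P_x,\piref,\eta)$ to a feasible policy. It has \emph{distortion} at most $D$ if its output satisfies $G_{r^\star}(\pi)\ge G^\star_{r^\star}/D$ on every instance. The \emph{price} $\price(\kappa,L)$ is the infimum of such $D$ over all rules.
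\end{definition}

Lower bounds on the price apply to the expected gain of any randomized algorithm, however many comparisons it makes and however it chooses them. Indeed, its average output is a rule, because gain is linear and divergence is convex.

\begin{theorem}[The price under KL]\label{thm:main}
Let $\kappa>0$ and $L\ge\max\{1,\kappa\}$. Put
\[
\ell=\log\frac{L}{\max\{1,\kappa\}},\qquad k=\log\frac1{\min\{1,\kappa\}},\qquad d=\frac{\ell+\sqrt{\ell^2+k}}2 .
\]
Then
\[
d-3\log(1+d)-4\ \le\ \price(\kappa,L)\ \le\ d+11 .
\]
The lower bound holds already for smooth symmetric links and $\piref\ge e^{-L}$.
\end{theorem}

Thus $\price/d\to1$ whenever $d\to\infty$. For fixed $\kappa$ the price is asymptotic to $\log L$, and for fixed $L$ and $\kappa\to0$ it is asymptotic to $\frac12\sqrt{\log(1/\kappa)}$. We keep the notation $\ell,k,d$ and the condition on $L$ whenever the divergence is KL.

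\section{Link-Free Policy Optimization by Sweeping Through Pairs}\label{sec:sweep}

The data order pairs, so we first express policies in terms of pairs. We then spend the budget on the pairs in order, at a pace that keeps up with every competitor.

\subsection{From a flow to a policy}

A \emph{flow} is a function $\phi\ge0$ on pairs. It moves mass $P(w)\phi(w)$ from the \emph{source} $(x,y_0)$ to $(x,y_1)$. Define
\[
\inn\phi(x,y)=\sum_{y'}\piref(y'\mid x)\phi(x,y',y),\qquad
\out\phi(x,y)=\sum_{y'}\piref(y'\mid x)\phi(x,y,y'),
\]
and $\net\phi=\inn\phi-\out\phi$.

\begin{lemma}[Flows]\label{lem:flow}
(i) If $\out\phi\le1$, then $\pi_\phi=(1+\net\phi)\piref$ is a policy and $G_r(\pi_\phi)=\E[\phi t_r]$.
(ii) Every flow satisfies $\|\net\phi\|\le\|\phi\|$.
(iii) Every $\pi\in\Pi$ is generated by the flow $\phi_\pi=(t_{u_\pi})_+$, which satisfies $\out\phi_\pi\le1$, $\phi_\pi\le e^L$, and $\|\phi_\pi\|\le e^{L/2}$.
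\end{lemma}

The budget limits how much mass can move along a small set of pairs. Let $F(u)=(1+u)\log(1+u)-u$ for $u\ge-1$, and let $F^{-1}$ be its inverse on $[0,\infty)$. Define $V(0)=0$ and
\begin{equation}\label{eq:V}
V(a)=\min\{1,\ e^La,\ aF^{-1}(\kappa/a)\},\qquad 0<a\le1 .
\end{equation}
Since $F^{-1}$ is concave and vanishes at zero, $V$ is concave, nondecreasing, and $e^L$-Lipschitz.

\begin{lemma}[Envelope]\label{lem:env}
For every $\pi\in\Pi$ and every set $A$ of pairs, $\E[\phi_\pi\one_A]\le V(P(A))$.
\end{lemma}

\subsection{The sweep}

The inputs are a real-valued \emph{score} $s(w)$ and a number $D\ge1$. Put $S=V/D$. Give each source $(x,y)$ a stock $\mu(x,y)$, and start a clock at $a=0$. Visit the pairs with $s(w)>0$ in decreasing order of score, breaking ties arbitrarily. At the pair $w$:
\begin{enumerate}
\item Let $\tau$ be the largest number in $[0,P(w)]$ for which $S(a+\tau)-S(a)$ is at most the remaining stock of its source.
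\item Remove that amount from the stock and set $\phi(w)=\{S(a+\tau)-S(a)\}/P(w)$.
\item Advance the clock to $a+\tau$.
\end{enumerate}
Set $\phi=0$ on unvisited pairs. The clock never exceeds one, and $\out\phi\le1$ because no stock is overdrawn.

The clock must pause when a source runs out. Otherwise, many high-scoring pairs with a common source could use up the schedule while moving almost nothing. With the pause, a competitor can move little along the remaining pairs because of the envelope, and no more than we did out of the exhausted sources.

\begin{lemma}[Simultaneous domination]\label{lem:sweep}
Suppose a flow $\phi'$ has $\out\phi'\le1$ and $\E[\phi'\one_A]\le K\,V(P(A))$ for all $A$. Then the output $\phi$ of the sweep satisfies
\[
\E[\phi'\,m(s)_+]\le(KD+1)\,\E[\phi\,m(s)]\qquad\text{for all }m\in\mathcal M .
\]
\end{lemma}

\begin{lemma}[Cost]\label{lem:cost}
With $D=d+10$, the sweep satisfies $\KL(\pi_\phi)\le\kappa$ for every score.
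\end{lemma}

The formula for $d$ comes from two ranges of the clock. For $a\gg\kappa$ we have $V(a)\approx\sqrt{2\kappa a}$, and following $V/D$ costs about $\kappa k/(4D^2)$. For $a\ll\kappa$ we have $V(a)\approx\kappa/\log(\kappa/a)$ wherever the other two terms in \eqref{eq:V} are slack, and the cost is about $\kappa\ell/D$. These costs sum to $\kappa$ exactly when $D=d$.

\subsection{Policy guarantees for an arbitrary score}

Write $\pi[s]$ for the policy produced by the sweep with $D=d+10$.

\begin{theorem}[Monotone-invariant error controls gain]\label{thm:stable}
For every score $s$, the policy $\pi[s]$ is feasible and, simultaneously for all rewards $r$,
\[
G_r(\pi[s])\ \ge\ \frac{G_r^\star}{d+11}-e^{L/2}\inf_{m\in\mathcal M}\|t_r-m(s)\| .
\]
\end{theorem}

Taking $s=s^\star$ and using \eqref{eq:mono} gives the upper bound in Theorem~\ref{thm:main}. The corresponding reduction of \citet[Theorem 2]{kallus} needs the index to be accurate up to an \emph{affine} map, which is why identification enters there. Here a \emph{monotone} map suffices, and fitting a single-index model provides that.

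\begin{remark}[Heteroskedastic preferences]
Suppose $\eta(w)=\Phi^\star(t^\star(w)/\sigma(w))$ with an unknown scale $\sigma(w)=\sigma(\bar w)\in[1,\Lambda]$. Then $t^\star/\sigma=m(s^\star)$ for some $m\in\mathcal M$, and Lemmas~\ref{lem:flow}--\ref{lem:sweep} give $G_{r^\star}(\pi[s^\star])\ge G_{r^\star}^\star/\{\Lambda(d+11)\}$.
\end{remark}

\section{Lower Bounds and Separations}\label{sec:lower}

\subsection{Ladder instances}

A \emph{ladder} has prompts $j=1,\dots,J$ with probabilities $q_j$. Each has two responses. The better one has reference probability $p_j\in[e^{-L},1/2]$ and win rate $\eta_j$, where $1>\eta_1>\dots>\eta_J>1/2$. Any remaining probability goes to a prompt with two equally likely, equally good responses. The cap is vacuous on a ladder.

Every vector of reward gaps $\Delta_1>\dots>\Delta_J>0$ produces these win rates under some smooth, symmetric, strictly increasing link. A rule must therefore return the same policy for all such vectors. Let $v_j=q_j\{\pi(\text{better}\mid j)-p_j\}$ be the mass it moves at prompt $j$, and let $U_m$ be the largest value of $v_1+\dots+v_m$ among feasible policies. Both $G_r(\pi)$ and $G_r^\star$ are continuous in $r$. Letting $\Delta$ tend to $(1,\dots,1,0,\dots,0)$ shows that distortion at most $D$ forces
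\begin{equation}\label{eq:ladder}
v_1+\dots+v_m\ge U_m/D\qquad(m=1,\dots,J).
\end{equation}
In particular $D\ge1$.

\begin{lemma}[A hard ladder]\label{lem:hard}
If $d\ge10$, there are a ladder and numbers $0<W_m\le U_m$ with the following property. If $D\ge1$ and a feasible policy has $v_1+\dots+v_m\ge W_m/D$ for all $m$, then $D\ge d-3\log d-4$.
\end{lemma}

Together with \eqref{eq:ladder}, this proves the lower bound in Theorem~\ref{thm:main}, which is negative when $d<10$.

\subsection{The distortion of existing approaches}

Call a method \emph{fixed-link} if, on prompts with two responses, it raises the log-odds of the preferred response by $\chi(\eta_j)/\beta$. Here $\chi:(1/2,1)\to(0,\infty)$ is a fixed continuous function, and the common temperature $\beta$ may be tuned in any way that respects the budget. With unlimited data and an unrestricted policy class, DPO is fixed-link with $\chi=\operatorname{logit}$. So are IPO \citep{azar} and KL-regularized Nash learning \citep{munos}, with $\chi(\eta)=\eta-1/2$.

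\begin{theorem}[Separations]\label{thm:sep}
For each $\kappa>0$ there is $c_\kappa>0$ such that the following hold for all $L\ge16\kappa+3$.
\begin{enumerate}
\item[(a)] Every fixed-link method has distortion at least $c_\kappa e^L$.
\item[(b)] There are two instances with the same $(P_x,\piref,\eta)$ such that the optimal policy for either one obtains at most a fraction $Le^{-L/2}/c_\kappa$ of the optimal gain in the other.
\item[(c)] Among rules that use $\eta$ only through the sign of $s^\star$, the best distortion lies between $L/(\kappa+\log2)$ and $L/\kappa$.
\end{enumerate}
\end{theorem}

In (b), the class consisting of the two optimal policies is realizable for both instances. Its two indices order all pairs identically, so both maximize each of the three population SPO objectives. Any learner that returns a member of this class is wrong with probability at least $1/2$ on one of the instances, at every sample size.

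\section{Learning from Finitely Many Comparisons}\label{sec:sample}

We now observe $n$ independent copies of $(w,z)$ with $w\sim P$. A nearly flat link would hide the ordering from a finite sample, so we bound its slope from below, as does \citet[Assumption 6]{kallus}.

\begin{assumption}[Slope]\label{asm:slope}
For some $\psi>0$, we have $\Phi^\star(u)-\Phi^\star(u')\ge\psi(u-u')$ whenever $-\|t^\star\|_\infty\le u'\le u\le\|t^\star\|_\infty$.
\end{assumption}

\subsection{The learner and its guarantee}

Let $\mathcal T$ be a finite set of candidate indices, such as a net of those induced by a policy class. For each $t\in\mathcal T$, take a smallest $n^{-1/3}$-net in $L_2(P)$ of the set of functions $\Psi\circ t$ with $\Psi:\R\to[0,1]$ nondecreasing, the net being a subset of this set. Let $\hat\eta$ minimize the empirical squared error over the union of these nets. Return
\[
\hat\pi=\pi[\hat s],\qquad \hat s(w)=\{\hat\eta(w)-\hat\eta(\bar w)\}/2 .
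\]
The learner does not need to know $\psi$.

\begin{theorem}[Learning without identification]\label{thm:sample}
Under Assumption~\ref{asm:slope}, $\hat\pi$ is feasible and
\begin{equation}\label{eq:plugin}
G_{r^\star}(\hat\pi)\ge\frac{G^\star_{r^\star}}{d+11}-\frac{e^{L/2}}{\psi}\|\hat\eta-\eta\| .
\end{equation}
For a universal constant $c$ and every $\delta\in(0,1/2)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:ls}
\|\hat\eta-\eta\|\le c\Bigl(\min_{t\in\mathcal T}\inf_{\Psi\uparrow}\|\Psi(t)-\eta\|+n^{-1/3}+\sqrt{\log(|\mathcal T|/\delta)/n}\Bigr).
\end{equation}
\end{theorem}

Inequality \eqref{eq:plugin} holds for any estimator $\hat\eta$. The first term of \eqref{eq:ls} vanishes for a realizable class and otherwise measures misspecification. For an infinite realizable class with $L_2$ metric entropy $O(\epsilon^{-p})$ and a Lipschitz link, a net at scale $n^{-1/(2+p)}$ gives error $O(n^{-1/3}+n^{-1/(2+p)})$.

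The statistical term vanishes when $e^L$ is a small power of $n$. In that regime the price can be stated in terms of the sample size alone.

\begin{corollary}[The price with $n$ comparisons]\label{cor:loglog}
Fix $\kappa>0$ and $\nu\in(0,2/3)$, and let $L=\nu\log n$. Consider instances satisfying Assumption~\ref{asm:slope} with $\psi=1/8$, and classes with $t^\star\in\mathcal T$ and $\log|\mathcal T|\le n^{1/3}$. Uniformly over these, with expectation over the sample,
\[
\E\,G_{r^\star}(\hat\pi)\ge\frac{G^\star_{r^\star}}{\log\log n+O(1)}-O(n^{\nu/2-1/3}).
\]
For any $\gamma\in(0,1)$, any $\xi>0$, and all large $n$, no learner with feasible output guarantees expected gain at least $G^\star_{r^\star}/\{(1-\gamma)\log\log n\}-n^{-\xi}$ over the same family.
\end{corollary}

\subsection{Adapting to identification}

One need not pay the worst-case price on an easy instance. Let $\mathcal R$ be a reward class closed under positive scaling. Given a radius $\epsilon>0$ and a constant $K\ge1$, let $\hat{\mathcal R}$ consist of those $r\in\mathcal R$ with $\|t_r-m(\hat s)\|\le\epsilon$ for some $1$-Lipschitz $m\in\mathcal M$. Let $(\tilde\pi,\tilde D)$ minimize $D\ge1$ over feasible $\pi$ subject to
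\begin{equation}\label{eq:adapt}
G_r(\pi)\ge G_r^\star/D-Ke^{L/2}\epsilon\qquad\text{for all }r\in\hat{\mathcal R}.
\end{equation}

\begin{proposition}[A data-driven factor]\label{prop:adapt}
We always have $\tilde D\le d+11$. If Assumption~\ref{asm:slope} holds, $r^\star\in\mathcal R$, and $\|\hat\eta-\eta\|\le\epsilon$, then
\[
G_{r^\star}(\tilde\pi)\ge G_{r^\star}^\star/\tilde D-Ke^{L/2}\epsilon/\psi .
\]
If, in addition, every $r\in\mathcal R$ satisfies the margin condition
\[
\min_{a\ge0}\|t_r-at^\star\|\le\frac K4\inf_{m\in\mathcal M}\|t_r-m(t^\star)\|,
\]
then $\tilde D=1$.
\end{proposition}

\section{Extensions}\label{sec:ext}

\subsection{General $f$-divergences}

Let $f$ be twice continuously differentiable on $(0,\infty)$ with $f''>0$, and set $f(0)=f(0^+)$, which may be infinite. Subtracting a linear function, normalize $f(1)=f'(1)=0$. Call $\pi$ feasible if $\E f(u_\pi)\le\kappa$, and let $\price_f(\kappa,L)$ be the resulting price. Define $V$ by \eqref{eq:V} with $F(u)=f(1+u)$, and put
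\[
I_f(\kappa,L)=\inf\Bigl\{D>0:\ \int_0^1F\bigl(V'(a)/D\bigr)\,da\le\kappa\Bigr\}.
\]

\begin{theorem}[The price under any smooth divergence]\label{thm:f}
There is a constant $C_f$, depending only on $f$, such that for all $\kappa>0$ and $L\ge1$,
\[
C_f^{-1}\{1+I_f(\kappa,L)\}\le\price_f(\kappa,L)\le C_f\{1+I_f(\kappa,L)\}.
\]
\end{theorem}

The choice of divergence thus governs how much the link matters. Fix $\kappa$. For the $\chi^2$ divergence, direct integration gives $I_f^2=L/2+O(1)$, so the price is $\Theta(\sqrt L)$. If $f'(\infty)<\infty$, then $F(u)\le f'(\infty)u$ for $u\ge0$ gives $I_f\le f'(\infty)/\kappa$. The price is then bounded independently of $L$. This includes reverse KL, squared Hellinger, and Jensen--Shannon.

\subsection{Implementation by gated best-of-$N$ sampling}

The sweep enumerates pairs. For $\kappa\ge1$ and $L\ge2$, the following sampler avoids enumeration and still loses only $O(\log L)$. For $j=1,\dots,J=\lceil\log_2L\rceil$, let
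\[
N_j=\lceil\exp(\min\{2^j,L\})\rceil,\qquad b_j=\kappa2^{-j-1}.
\]
Given $x$, choose $j$ uniformly. Draw a default $y_0$ and $N_j$ challengers independently from $\piref(\cdot\mid x)$, and let $y_1$ be the challenger maximizing $s(x,y_0,y_1)$. Return $y_1$ if this maximal score is positive and lies in the top $b_j$ fraction of its distribution, randomizing at ties. Otherwise return $y_0$.

That distribution is taken over prompts as well as responses, so the sampler needs only $J$ thresholds, each a quantile that involves no labels. The gate is always open for positive scores if $b_j\ge1$.

\begin{proposition}\label{prop:bon}
The resulting policy $\pi$ is feasible and, for every reward $r$,
\[
G_r(\pi)\ge\frac{G_r^\star}{12J}-2e^{L/2}\inf_{m\in\mathcal M}\|t_r-m(s)\| .
\]
\end{proposition}

\section{Related Literature}\label{sec:related}

\paragraph*{Unknown links.}
The closest work is \citet{kallus}, from which we take the model and the divergence-constrained target. Its ranking learner also compares pairs against pairs, following \citet{han}. Like the classical estimators of \citet{cosslett} and \citet{klein}, it aims at exact recovery under identification. \citet{debreu} gave richness conditions under which choice probabilities determine a cardinal utility. \citet{zhang} handle unknown links in general Markov decision processes and prove convergence to a stationary policy, using comparisons between batches of trajectories. Our results concern global reward improvement from ordinary comparisons when the optimal policy is not identified. In this respect they follow the treatment of decisions under partial identification in \citet{manski}.

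\paragraph*{Distortion.}
Worst-case ratios under ordinal information were introduced to voting by \citet{procaccia} and to alignment by \citet{golz}, whose guarantees \citet{brodkey} extend to overlapping groups. The latter two papers study users with different utilities and a common logistic link, and they compare total welfare for utilities in $[0,1]$. We study one reward and an unknown link. Since the reward has no natural origin, we compare improvements over the reference. The conclusions differ: Nash learning is optimal in their model and has exponential distortion in ours.

\paragraph*{Techniques.}
The $\sqrt{\log}$ behavior at small budgets has a precedent in the maximin contrasts of \citet{abelson}, which correlate well with every monotone sequence. Pacing a budget against an unknown stopping point, at logarithmic cost, is the idea behind one-way trading \citep{elyaniv} and online knapsack \citep{zhou}. The sweep and the ladders adapt that idea, with the unknown link playing the role of the stopping point. Integrals like $I_f$ arise in comparing Orlicz spaces with other rearrangement-invariant spaces \citep{lorentz}. The flow representation and the pausing clock are what allow these one-dimensional ideas to handle arbitrary prompts, response distributions, and estimated scores.

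\section{Conclusion}\label{sec:conclusion}

Alignment under an unknown link is possible without identification, at a price that we have determined to first order under KL. For a fixed budget it is an iterated logarithm of $1/\pi_{\min}$, while committing to one link or one fitted index can cost a power of $1/\pi_{\min}$.

These are worst-case statements, and we have not studied how often hard instances arise in practice. We have not optimized the additive constants in Theorem~\ref{thm:main}, and we do not know whether the $n^{-1/3}$ term in Theorem~\ref{thm:sample} is necessary for policy learning.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Properties of the sweep}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
By the definitions, for every $h$,
\begin{equation}\label{eq:parts}
\E[h\net\phi]=\E[\phi\,t_h].
\end{equation}
Taking $h$ to be the indicator of a prompt shows that $\net\phi$ has mean zero given $x$. If $\out\phi\le1$, then also $1+\net\phi\ge0$, so $\pi_\phi$ is a policy. Taking $h=r$ completes (i).

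For (ii), let $g=\net\phi$. Since $y_0,y_1$ are i.i.d.\ given $x$ and $g$ is conditionally centered, $\E(t_g)_+^2=\frac12\E t_g^2=\|g\|^2$. By \eqref{eq:parts}, $\|g\|^2\le\E[\phi\,(t_g)_+]\le\|\phi\|\|g\|$.

For (iii), we have
\[
\net\phi_\pi(x,y)=\sum_{y'}\piref(y'\mid x)\{u_\pi(x,y)-u_\pi(x,y')\}=u_\pi(x,y)-1 .
\]
The bound $\phi_\pi(w)\le u_\pi(x,y_1)$ gives $\out\phi_\pi\le1$ and $\phi_\pi\le e^L$. Hence $\E\phi_\pi\le1$ and $\|\phi_\pi\|^2\le e^L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
We may assume $a=P(A)>0$. The bounds $1$ and $e^La$ follow from Lemma~\ref{lem:flow}(iii). For the third, let $A'=A\cap\{t_{u_\pi}>0\}$ and $g=\net\one_{A'}$. By \eqref{eq:parts}, $\E[\phi_\pi\one_A]=\E[u_\pi g]$. Moreover $g\le1$, $\E g=0$, and $\E g^2\le a$ by Lemma~\ref{lem:flow}(ii).

For $\lambda>0$, use Young's inequality $\lambda gu\le u\log u-u+e^{\lambda g}$ and the bound $e^{\lambda g}\le1+\lambda g+g^2(e^\lambda-1-\lambda)$, valid for $g\le1$. They give
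\[
\lambda\,\E[u_\pi g]\le\kappa+a(e^\lambda-1-\lambda).
\]
With $\lambda=\log\{1+F^{-1}(\kappa/a)\}$, the right side equals $\lambda aF^{-1}(\kappa/a)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $A$ be an initial segment of the visited pairs, and let $a$ be the clock after $A$ has been processed. The moved masses telescope, so $\E[\phi\one_A]=S(a)$. Call a source \emph{exhausted} if its stock is zero at this moment.

The exhausted sources have total $\mu$-mass at most $S(a)$. Since $\out\phi'\le1$, the flow $\phi'$ moves at most $S(a)$ out of them.

Let $A^\circ$ consist of the pairs in $A$ whose source is not exhausted. By continuity of $S$, any step with $\tau<P(w)$ leaves its source with no stock. Each $w\in A^\circ$ therefore advanced the clock by $P(w)$, and $P(A^\circ)\le a$. It follows that
\[
\E[\phi'\one_A]\le S(a)+KV(a)=(KD+1)\,\E[\phi\one_A].
\]
For each $c\ge0$, the set $\{m(s)>c\}$ is such an initial segment. Integrate over $c$ and note that $m(s)\ge0$ wherever $\phi>0$.
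\end{proof}

We need one more property of the sweep. Let $I_w$ be the clock interval used by $w$. These intervals have disjoint interiors and lengths at most $P(w)$. For an interval $B\subseteq[0,1]$, define $\phi_B(w)=P(w)^{-1}\int_{I_w\cap B}S'$. This is an average of values of $S'$ on $B$ and of zeros. By Jensen's inequality, for every convex $H\ge0$ with $H(0)=0$,
\begin{equation}\label{eq:jensen}
\E H(\phi_B)\le\int_BH(V'(a)/D)\,da,\qquad\text{and}\qquad \phi_B\le\operatorname*{ess\,sup}_BV'/D .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $a_1=\min\{1,\kappa\}$. Split $\phi=\phi_1+\phi_2$, where $\phi_1=\phi_{[0,a_1]}$ and $\phi_2=\phi_{(a_1,1]}$.

\medskip\noindent\textbf{Step 1: the early part.}
Since $F(e-1)=1$, we have $V(a_1)\le\min\{1,2\kappa\}$. Hence $\E\phi_1\le2\kappa/D$. For $u=V(a)/a$, the definition of $V$ gives $aF(u)\le\kappa$ and $u\le e^L$. Also $F(u)\ge u\{\log(1+u)-1\}$, and concavity gives $V'(a)\le u$. Therefore
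\[
\log(1+V'(a))\le1+\min\{L,\kappa/V(a)\}.
\]
Apply Jensen's inequality, \eqref{eq:jensen}, the bound $F(u)\le u\log(1+u)$, and the substitution $v=V(a)$:
\[
\E F(\inn\phi_1)\le\E F(\phi_1)\le\frac1D\int_0^{\min\{1,2\kappa\}}\bigl(1+\min\{L,\kappa/v\}\bigr)\,dv\le\frac{\kappa(\ell+4)}D .
\]
The last step holds because the integral is at most $2\kappa+\kappa+\kappa\log(2L/\max\{1,\kappa\})$.

\medskip\noindent\textbf{Step 2: the late part.}
If $\kappa\ge1$, then $\phi_2=0$. Otherwise, for $a>\kappa$, set $\lambda=\log\{1+F^{-1}(\kappa/a)\}\le1$. Since $\kappa/a=\lambda e^\lambda-e^\lambda+1\ge\lambda^2/2$, we have $\lambda^2\le2\kappa/a$. The term $e^La$ in \eqref{eq:V} is inactive here, and differentiating the third term gives, almost everywhere,
\[
V'(a)\le\frac{e^\lambda-1-\lambda}{\lambda}\le\frac\lambda2+\frac{\lambda^2}4\le1 .
\]
Consequently
\[
V'(a)^2\le\frac{\lambda^2}4+\frac{5\lambda^3}{16}\le\frac\kappa{2a}+\Bigl(\frac\kappa a\Bigr)^{3/2},
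\qquad \int_\kappa^1V'(a)^2\,da\le\kappa\Bigl(\frac k2+2\Bigr).
\]
Let $g=\net\phi_2$. By \eqref{eq:jensen} and Lemma~\ref{lem:flow}(ii), $|g|\le1/D$ and $\|g\|^2\le\kappa(k/2+2)/D^2$. The series $F(g)=\sum_{j\ge2}(-g)^j/\{j(j-1)\}$ gives $F(g)\le(1+|g|)g^2/2$. Thus
\[
\E F(g)\le\kappa\Bigl(1+\frac1D\Bigr)\frac{k/4+1}{D^2}\le\kappa\Bigl(\frac k{4D^2}+\frac1D\Bigr),
\]
where we used $D+k/4+1\le d+11+d^2\le D^2$.

\medskip\noindent\textbf{Step 3: combining the parts.}
If $|g|\le1/2$, $i,o\ge0$, and $g+i-o\ge-1$, then
\[
F(g+i-o)\le F(g)+F(i)+i/2+2o .
\]
When $i\ge o$, this follows by integrating $\log(1+g+v)\le\log(1+v)+1/2$ over $v\in[0,i-o]$. When $i<o$, the point $g+i-o$ is a convex combination of $g$ and $-1$ with weight $(o-i)/(1+g)\le2o$ on $-1$, and $F(-1)=1$.

Apply this with $i=\inn\phi_1$ and $o=\out\phi_1$, both of which have mean at most $2\kappa/D$. Since $\KL(\pi_\phi)=\E F(\net\phi)$,
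\[
\KL(\pi_\phi)\le\kappa\Bigl(\frac k{4D^2}+\frac{\ell+10}D\Bigr)\le\kappa .
\]
The last inequality holds because $D(D-\ell-10)=D(d-\ell)\ge d(d-\ell)=k/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Feasibility is Lemma~\ref{lem:cost}. Fix $\pi\in\Pi$ and $m\in\mathcal M$, and let $\rho=\|t_r-m(s)\|$. The sweep has $\phi\le e^L/D$ and $\E\phi\le1/D$, so $\|\phi\|\le e^{L/2}/D$. By Lemmas~\ref{lem:flow}--\ref{lem:sweep} and Cauchy--Schwarz,
\[
G_r(\pi[s])\ge\E[\phi\,m(s)]-\|\phi\|\rho
\ge\frac{\E[\phi_\pi m(s)]}{D+1}-\|\phi\|\rho
\ge\frac{G_r(\pi)}{D+1}-\frac{2e^{L/2}}D\rho .
\]
Use $D=d+10\ge2$ and optimize over $\pi$ and $m$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\textbf{Step 1: a dual bound.}
For $B\sim\mathrm{Bernoulli}(p)$ and $\lambda\ge0$, we have $\log\E e^{\lambda(B-p)}\le\min\{pe^\lambda,\lambda^2/8\}$, the second bound being Hoeffding's lemma. By the variational formula for KL, the cost at prompt $j$ is at least $\lambda v_j-q_j\min\{p_je^\lambda,\lambda^2/8\}$. For $\lambda_1\ge\dots\ge\lambda_J\ge0$ and $W_0=0$, summation by parts and the hypothesis on the $v_j$ yield
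\begin{equation}\label{eq:dual}
\kappa\ge\sum_j\Bigl[\frac{\lambda_j(W_j-W_{j-1})}D-q_j\min\{p_je^{\lambda_j},\lambda_j^2/8\}\Bigr].
\end{equation}
We build the ladder from two blocks, either of which may be empty. Set
\[
\delta=\frac1d,\quad \alpha=\frac{(1-\delta)(1-e^{-\delta})}\delta,\quad
\ell'=(\ell-2\log d)_+,\quad k'=(k-\log(2d)-1)_+ .
\]
Note that $1-3\delta/2\le\alpha\le1$.

\medskip\noindent\textbf{Step 2: prompts with a rare better response.}
Include one prompt for each $j\ge1$ such that $c_j=Le^{-(j-1)\delta}$ is at least $d^2\max\{1,\kappa\}$. There are at least $\ell'/\delta$ of them. Set
\[
p_j=e^{-c_j},\qquad q_j=\kappa/c_j,\qquad W_j=(1-\delta)q_j,\qquad\lambda_j=c_j .
\]
Always giving the better response at prompt $j$ costs $\kappa$ and moves $q_j(1-p_j)\ge W_j$, so $W_j\le U_j$. We have $\lambda_j(W_j-W_{j-1})\ge\alpha\delta\kappa$ and $p_je^{\lambda_j}=1$. A geometric sum gives $\sum_jq_j\le2\delta\min\{1,\kappa\}$. This block therefore contributes at least $\kappa(\alpha\ell'/D-2\delta)$ to \eqref{eq:dual}.

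\medskip\noindent\textbf{Step 3: prompts with two equally likely responses.}
Include this block, after the first, only if $k'>0$. Let $Q_1<Q_2<\dots$ list the members of $\{\frac12e^{-2\delta j}:j=0,1,\dots\}$ that are at least $d\kappa$. There are at least $(k'+1)/(2\delta)$ of them. With $Q_0=0$, give the $i$th prompt of the block
\[
p=\tfrac12,\qquad q=Q_i-Q_{i-1},\qquad W=(1-\delta)\sqrt{\kappa Q_i/2},\qquad\lambda=\frac\alpha D\sqrt{2\kappa/Q_i}.
\]
The two blocks have total probability at most $2\delta+1/2<1$. The multipliers decrease along the whole ladder, since those in this block are at most $1$.

To see that $W\le U$, raise the probability of the better response by $v=W/Q_i$ on the first $i$ prompts of the block. Since $4v^2\le2\delta$, the series for $F$ bounds the cost by
\[
2Q_iv^2(1+4v^2)\le\kappa(1-\delta)^2(1+2\delta)\le\kappa .
\]

Each $W$ in this block is at least $e^\delta$ times its predecessor in the ladder. At the junction of the blocks, this follows from $\sqrt{d/2}\ge e^\delta/d^2$. Each positive term in \eqref{eq:dual} is thus at least $\kappa\delta\alpha^2/D^2$. The subtracted term is at most $\kappa\alpha^2/(4D^2)$ for $i=1$. For $i\ge2$ it is at most $\kappa\delta\alpha^2/(2D^2)$, because $q\le2\delta Q_i$. The block contributes at least
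\[
\frac{k'+1}{2\delta}\cdot\frac{\kappa\delta\alpha^2}{2D^2}-\frac{\kappa\alpha^2}{4D^2}=\frac{\kappa\alpha^2k'}{4D^2}.
\]

\medskip\noindent\textbf{Step 4: solving for $D$.}
We have shown that $\alpha\ell'/D+\alpha^2k'/(4D^2)\le1+2\delta$. So $D'=(1+2\delta)D/\alpha$ satisfies $\ell'/D'+k'/(4D'^2)\le1$, and
\[
D'\ge\frac{\ell'+\sqrt{\ell'^2+k'}}2\ge d-(\ell-\ell')-\frac{\sqrt{k-k'}}2\ge d-3\log d .
\]
Since $\alpha/(1+2\delta)\ge1-4/d$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
For (a) and (b), consider three prompts with
\[
(q_1,p_1)=(\min\{1,\kappa\}e^{-L},\,e^{-L}),\quad(q_2,p_2)=(\tfrac14,\,e^{-L/2}),\quad(q_3,p_3)=(\tfrac12,\,e^{-2\kappa-1}).
\]
A log-odds shift of $\lambda\ge0$ at prompt $j$ moves mass at most $q_jp_je^\lambda$. Always giving the better response at prompt 3 costs more than $\kappa$. The shift there is therefore at most a finite $\lambda_\kappa$, depending only on $\kappa$, for every feasible policy. Always giving the better response at prompt 1 is feasible and moves at least $q_1/2$.

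(a) Use prompts 1 and 3. By continuity, choose $\eta_1>\eta_3$ with $\chi(\eta_1)\le2\chi(\eta_3)$, and let the gaps be $1$ and $q_1e^{-L}$. The method shifts prompt 1 by at most $2\lambda_\kappa$. It gains at most $q_1e^{-L}(e^{2\lambda_\kappa}+1)$, while the optimal gain is at least $q_1/2$.

(b) Let $r$ and $r'$ have gaps $(e^L/q_1,\,2,\,1)$ and $(1+e^{-L},\,1,\,e^{-L})$, with links chosen to give the same win rates. The budget binds for both. Their optimal policies $\pi$ and $\pi'$ are thus exponential tilts, with shifts proportional to the gaps.

The policy $\pi$ shifts prompt 2 by at most $2\lambda_\kappa$, so $G_{r'}(\pi)\le(3+e^{2\lambda_\kappa})e^{-L/2}$. Mixing the better response into prompt 2 with weight $8\kappa/L$ is feasible by convexity, and shows that $G^\star_{r'}\ge\kappa/L$.

A shift of $L/2$ at prompt 2 gives the better response probability above $1/2$, at cost at least $\frac14(L/4-\log2)>\kappa$. So $\pi'$ shifts prompt 2 by at most $L/2$ and prompt 1 by at most $L/2+1$. Hence $G_r(\pi')\le e^{L/2+1}+1$, whereas $G_r^\star\ge e^L/2$.

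(c) The policy that maximizes gain subject only to $u_\pi\le e^L$ fills the best responses of each prompt up to the cap. It depends only on the rankings and has divergence at most $L$. Mixing it into $\piref$ with weight $\kappa/L$ proves the upper bound.

For the lower bound, take $J\ge L/\kappa$ equally likely prompts with $p_j=p=e^{-L}$. The rule's output does not depend on their order in the ladder. Some prompt has conditional divergence at most $\kappa$, so its better response receives probability $p'\le(\kappa+\log2)/L$. Put that prompt first. Then $U_1=(1-p)/J$ and $v_1=(p'-p)/J\le p'U_1$, so \eqref{eq:ladder} gives $D\ge L/(\kappa+\log2)$.
\end{proof}

\subsection{Finite-sample results}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
By Assumption~\ref{asm:slope}, linear interpolation of the points $(s^\star(w),t^\star(w))$, extended by constants, defines a $(1/\psi)$-Lipschitz $m^\star\in\mathcal M$ with $t^\star=m^\star(s^\star)$. Since $P$ is invariant under reversal, $\|\hat s-s^\star\|\le\|\hat\eta-\eta\|$. Theorem~\ref{thm:stable} with $m=m^\star$ gives \eqref{eq:plugin}.

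For every probability measure $Q$, the nondecreasing functions $\R\to[0,1]$ have $L_2(Q)$ bracketing entropy at most $C/\epsilon$, with $C$ universal \citep[Theorem 2.7.5]{vdvw}. The union $\mathcal G$ of the nets therefore has $\log|\mathcal G|\le\log|\mathcal T|+C'n^{1/3}$.

For $g\in\mathcal G$, let $X_g=(z-g(w))^2-(z-\eta(w))^2$, with sample mean $\bar X_g$. Then $|X_g|\le1$, $\E X_g=\|g-\eta\|^2$, and $\E X_g^2\le4\E X_g$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
\[
|\bar X_g-\E X_g|\le\tfrac12\E X_g+C''\log(2|\mathcal G|/\delta)/n\qquad\text{for all }g\in\mathcal G .
\]
Since $\hat\eta$ minimizes $\bar X_g$, we obtain $\|\hat\eta-\eta\|^2\le3\min_{g}\|g-\eta\|^2+4C''\log(2|\mathcal G|/\delta)/n$. The net property now gives \eqref{eq:ls}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loglog}]
Here $d=\log\log n+O(1)$. Integrating the tail bound \eqref{eq:ls} gives $\E\|\hat\eta-\eta\|=O(n^{-1/3})$, and the first claim follows from \eqref{eq:plugin}.

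For the second, take the ladder of Lemma~\ref{lem:hard}. For large $n$ it has only its first block, so $J\le d^2+1$ and $W_m\ge\kappa/(2L)$. Let $\eta_j=\frac12+(J+1-j)/(4J)$, and let $\mathcal T$ consist of the indices of the $J$ rewards with gaps
\[
\Delta_j^{(m)}=\frac{\one\{j\le m\}}J+\frac{J+1-j}{nJ},\qquad m=1,\dots,J .
\]
Each produces these win rates under a symmetric link that is piecewise linear with slope at least $1/8$ on the relevant range. The learner's average policy is the same under all $J$ rewards, and it is feasible. With $D=(1-\gamma)\log\log n$, the asserted guarantee would imply
\[
\frac{v_1+\dots+v_m}J+\frac1n\ge\frac{W_m}{JD}-n^{-\xi}\qquad\text{for all }m .
\]
Thus $v_1+\dots+v_m\ge(1-o(1))W_m/D$ uniformly in $m$. Lemma~\ref{lem:hard} then gives $D\ge(1-o(1))\log\log n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
By Theorem~\ref{thm:stable}, the pair $(\pi[\hat s],d+11)$ satisfies \eqref{eq:adapt}. A minimizer exists by compactness. The function $\psi m^\star$ is $1$-Lipschitz, so $\psi r^\star\in\hat{\mathcal R}$. Dividing its constraint by $\psi$ gives the second claim.

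For the last claim, take $r\in\hat{\mathcal R}$ with witness $m$. Then $\|t_r-m(s^\star)\|\le2\epsilon$, and $m(s^\star)$ is a nondecreasing function of $t^\star$ vanishing at zero. The margin condition gives $a\ge0$ with $\|t_r-at^\star\|\le K\epsilon/2$. By Lemma~\ref{lem:flow}, $|G_r(\pi)-aG_{r^\star}(\pi)|\le Ke^{L/2}\epsilon/2$ for all $\pi\in\Pi$. An optimal policy for $r^\star$ therefore satisfies \eqref{eq:adapt} with $D=1$.
\end{proof}

\subsection{Extensions}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
The ratio $F(-u)/F(u)$ tends to $1$ as $u\downarrow0$. It is thus bounded away from zero on $(0,1]$ and bounded above on $(0,1/2]$. By convexity there is $b\ge1$, depending only on $f$, such that
\begin{equation}\label{eq:b}
F(u/b)\le F(-u)\ \text{ on }[0,1],\qquad F(-u)\le F(bu)\ \text{ on }[0,1/2].
\end{equation}
Lemmas~\ref{lem:flow} and~\ref{lem:sweep} and inequalities \eqref{eq:ladder} and \eqref{eq:jensen} do not depend on the choice of divergence.

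\medskip\noindent\textbf{Upper bound.}
For $\pi\in\Pi$ we have $\phi_\pi\le g_1+bg_0$, where $g_1=(u_\pi(x,y_1)-1)_+$ and $g_0=(1-u_\pi(x,y_0))_+/b$. By \eqref{eq:b}, $\E F(g_i)\le\kappa$ for $i=0,1$. If $P(A)=a>0$, Jensen's inequality on $A$ gives $\E[g_i\one_A]\le aF^{-1}(\kappa/a)$. Together with Lemma~\ref{lem:flow}(iii), this shows that $\E[\phi_\pi\one_A]\le(1+b)V(a)$.

Run the sweep with score $s^\star$ and $D=1+I_f$, and use the flow $\varphi=\phi/(1+b)$. Since $\out\varphi\le1/2$, \eqref{eq:b} gives $F(\net\varphi)\le F(\inn\varphi)+F(b\out\varphi)$. By Jensen's inequality, superadditivity of $F$ on $[0,\infty)$, and \eqref{eq:jensen},
\[
\E F(\net\varphi)\le\E F(\varphi)+\E F(b\varphi)\le\E F(\phi)\le\kappa .
\]
So $\pi_\varphi$ is feasible. By Lemma~\ref{lem:sweep}, its distortion is at most $(1+b)\{(1+b)D+1\}$.

\medskip\noindent\textbf{Lower bound.}
For $j\ge0$, let $V_j=2^{-j}V(1)$, let $a_j$ be the smallest solution of $V(a_j)=V_j$, and let $u_j=V_j/a_j$. Concavity gives $a_{j+1}\le a_j/2$ and $u_j\le u_{j+1}\le e^L$. Also $a_jF(u_j)\le\kappa$.

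Form a ladder with prompts listed in the order $J,J-1,\dots,0$, where $p_j=1/\max\{2,u_j\}$ and $q_j=\max\{2a_j,V_j\}/8$. Then $\sum_jq_j\le3/4$. At prompt $j$, the better response has $\mu$-mass $a_j/8$ and the worse one has $\mu$-mass $B_j\ge\max\{a_j/8,V_j/16\}$. Moving $v=V_j/(32b)\le B_j/2$ costs
\[
\frac{a_j}8F\Bigl(\frac{8v}{a_j}\Bigr)+B_jF\Bigl(-\frac v{B_j}\Bigr)\le\frac{a_j}4F\Bigl(\frac{8bv}{a_j}\Bigr)\le\kappa ,
\]
by \eqref{eq:b} and because $B\mapsto BF(bv/B)$ is nonincreasing.

Suppose a rule has distortion at most $D$, and put $c=1/(64bD)$ and $v_j^+=\max\{v_j,0\}$. By \eqref{eq:ladder}, $\sum_{j=m}^Jv_j^+\ge2cV_m\ge\sum_{j=m}^JcV_j$ for every $m$. Counting only the cost on the better responses and using convexity,
\[
\kappa\ge\sum_ja_jF(v_j^+/a_j)\ge\sum_ja_jF(cu_j)+\sum_jF'(cu_j)(v_j^+-cV_j)\ge\sum_ja_jF(cu_j).
\]
The last step is summation by parts, since $F'(cu_j)$ is nonnegative and nondecreasing in $j$.

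On $(a_{j+1},a_j)$ we have $V'\le u_{j+1}$, and $V'$ integrates to $V_{j+1}$. Since $F(u)/u$ is nondecreasing,
\[
\int_{a_{j+1}}^{a_j}F(cV')\le a_{j+1}F(cu_{j+1}).
\]
Also $V'=0$ beyond $a_0$. Summing and letting $J\to\infty$ gives $\int_0^1F(cV')\le\kappa$, so $I_f\le64bD$. As $D\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bon}]
Let $\phi_j(w)$ be the probability that component $j$ sees $x$, draws $y_0$, and switches to $y_1$, divided by $P(w)$. Then $\phi_j\le N_j$, $\out\phi_j\le1$, and $\E\phi_j\le b_j$. For $0\le i\le N_j$ and $0\le o\le1$, we have $F(i-o)\le i\log(1+N_j)+o$. Hence
\[
\KL(\pi_{\phi_j})\le b_j\{1+\log(1+N_j)\}\le\kappa .
\]
The mixture, whose flow is $\phi=J^{-1}\sum_j\phi_j$, is feasible by convexity.

Fix $\pi'\in\Pi$, $m\in\mathcal M$, and $c\ge0$. Put $A=\{m(s)>c\}$, $\alpha=\out\one_A$, and $X=\E[\phi_{\pi'}\one_A]\le1$. The best pair of component $j$ lies in $A$ with probability
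\[
R_j=\E[1-(1-\alpha)^{N_j}]\ge\tfrac12\E\min\{1,N_j\alpha\},
\]
and $\E[\phi_j\one_A]=\min\{b_j,R_j\}$. Split the bound $\phi_{\pi'}\le u_{\pi'}(x,y_1)$ according to whether $u_{\pi'}\le N_j$. This gives
\[
X\le2R_j+\E[u_{\pi'}\one\{u_{\pi'}>N_j\}].
\]
The last term is zero for $j=J$. For $j<J$ it is at most $\kappa/(2^j-1)\le4b_j$, because $u\log u-u+1$ is nonnegative and is at least $u(\log N_j-1)$ when $u>N_j$.

If $R_j<b_j$ for all $j$, then $X\le2R_J$. Otherwise, let $j$ be the first index with $R_j\ge b_j$. If $j=1$, then $X\le1\le4b_1$. If $j>1$, then $X\le6b_{j-1}=12b_j$. In every case,
\[
X\le12\max_j\E[\phi_j\one_A]\le12J\,\E[\phi\one_A].
\]
Integrate over $c$ and conclude as in the proof of Theorem~\ref{thm:stable}, using $\|\phi\|^2\le e^L+1$.
\end{proof}

\end{document}
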